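\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Efficient estimation of the Hurst exponent from rounded fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

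\begin{document}
\maketitle

\begin{abstract}
A fractional Brownian motion with unknown Hurst exponent $H\in(0,1)$ and unknown scale is sampled at times $1,\dots,n$ and rounded to a grid of step $\delta_n$. For a fixed step, we prove that the exact likelihood is locally asymptotically normal at rate $\sqrt n$, and we construct an efficient estimator of both parameters. When $\delta_n\to\infty$ and $\delta_n=o(n^H)$, almost all recorded increments vanish and the optimal rates separate: they are $(n/\delta_n)^{1/2}$ for $H$ and $(n/\delta_n^{1/H})^{1/2}$ for the scale. We attain both rates. We also estimate $H$ in this regime with the smallest possible asymptotic variance, which is the same whether or not the scale is known.
\end{abstract}

\section{Introduction}

The fractional Brownian motion (fBm) $B_H$ with Hurst exponent $H\in(0,1)$ is the centered Gaussian process with $B_H(0)=0$ and $\E(B_H(t)-B_H(s))^2=|t-s|^{2H}$ \citep{MVN}. It is the standard model for self-similar signals, and the estimation of $H$ from an exactly recorded sample is well understood. Discrete variations give $\sqrt n$-consistent estimators \citep{IL,C01}. Local asymptotic normality (LAN) identifies the smallest possible asymptotic variance \citep{CGLL,BF}.

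Recorded data are rarely exact. \citet{C08} used sample quantiles as a protection against outliers. \citet{CK} pointed out that quantiles behave badly on rounded data and proposed expectiles instead. Their limit theorems concern the unrounded path. In their simulations of rounded paths, expectiles reduce the bias without removing it: for $H=0.2$, the best estimator averages $0.249$ at $n=500$ and $0.240$ at $n=5000$. The underlying question remains. How accurately can $H$ be recovered from a rounded path, and by which estimator?

The closest results that we know are the following. For diffusions, \citet{DJ} and \citet{R09} study volatility estimation under rounding, the latter by means of absolute variations. \citet{LL} round a stationary long-memory sequence and analyze semiparametric estimators. \citet{PR} prove a law of large numbers for the crossings of one level by a sampled fBm. Optimal rates for $H$ are known under additive noise \citep{GH,Sz}. Recently, \citet{ZX} proved LAN for a stationary fractional signal in independent non-Gaussian noise, using blocks and conditional Poincar\'e inequalities. None of these results gives the optimal rate or variance for rounded fBm, where the error is a discontinuous function of a nonstationary signal.

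In this paper we answer the question for every $H\in(0,1)$. For a fixed step, which is the model of \citet{CK}, we prove LAN and construct an efficient estimator of $H$ and of the scale $\sigma$. We also treat every diverging step $\delta_n$ for which both parameters can be estimated consistently. The effective sample size for $H$ is then $n/\delta_n$, the order of the number of times the recorded value changes. The effective sample size for $\sigma$ is only $n/\delta_n^{1/H}$, the order of the number of times the path travels across a whole cell. Although $\sigma$ is estimated much less accurately, not knowing it costs nothing in the estimation of $H$.

Section~2 is devoted to the likelihood of the rounded sample. In Section~3 we construct the estimators, prove their optimality and compare rounding with additive noise.

\section{The likelihood of a rounded fractional Brownian motion}

\subsection{Notation}

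Let $X=\sigma B_H$ and $\theta=(H,\log\sigma)$. For a known step $\delta=\delta_n$, we observe
$$\Y=(Y_1,\dots,Y_n),\qquad Y_j=\lfloor X_j/\delta\rfloor .$$
The law of $\Y$ is $P_\theta$, its log-likelihood is $\ell_n(\theta)$, and $K_\theta$ is the covariance matrix of $(X_1,\dots,X_n)$. We work under one of two assumptions.

\medskip
\noindent\textbf{[F]}\quad The step $\delta$ does not depend on $n$.

\noindent\textbf{[C]}\quad $\delta_n\to\infty$ and $\delta_n=o(n^H)$.
\medskip

If $\delta_n\geq cn^H$ along a subsequence, then with probability bounded below the sample records only signs, so $\sigma$ cannot be estimated consistently. Put
$$N=n/\delta,\qquad M=n/\delta^{1/H},\qquad \|x\|_\delta=\dist(x,\delta\ZZ),\qquad p_j=\delta^{-1}+j^{-H}.$$
Under either assumption, $N\geq cn^{1-H}$ and $\sum_{j\leq4n}p_j\leq CN$. Positive constants $c,C$ may depend on $\theta$ and $\inf\delta_n$, but not on $n$. For a power of two $L$, the \emph{$L$-blocks} are the nonempty sets $((k-1)L,kL]\cap\{1,\dots,n\}$. All but the last are complete.

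We have $\E(X_j-X_k)^2=\frac1{2\pi}\int_{-\pi}^{\pi}|e^{ij\lambda}-e^{ik\lambda}|^2f(\lambda)\,d\lambda$, where $f(\lambda)$ is proportional to $\sum_{l\in\ZZ}|\lambda+2\pi l|^{-1-2H}$. Multiplying $X$ and $\delta$ by the same constant, we assume in the proofs that $f\geq2$.

\subsection{Main result}

\begin{theorem}\label{main}
Let $H\in(0,1)$, $\sigma>0$ and $\Delta_n=(\Delta_{n,1},\Delta_{n,2})^T=N^{-1/2}\nabla\ell_n(\theta)$. The following statements hold under $P_\theta$.

\noindent$(i)$ Under \textbf{[F]}, $\E\Delta_n\Delta_n^T$ converges to a positive definite matrix $J$, and $\Delta_n\stackrel d\to\cN(0,J)$. For every bounded sequence $u_n\in\RR^2$,
\begin{equation}\label{lan}
\ell_n(\theta+u_n/\sqrt N)-\ell_n(\theta)=u_n^T\Delta_n-\tfrac12u_n^TJu_n+o_P(1).
\end{equation}

\noindent$(ii)$ There is a number $\iota(H)\in(0,\infty)$, depending only on $H$, such that under \textbf{[C]} we have $\E\Delta_{n,1}^2\to\sigma\iota(H)$ and $\Delta_{n,1}\stackrel d\to\cN(0,\sigma\iota(H))$. For bounded real sequences $u_n,w_n$, let
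$$H_n=H+u_n/\sqrt N,\qquad \log\sigma_n=\log\sigma+w_n/\sqrt M .$$
Then $P_{(H_n,\log\sigma_n)}$ and $P_\theta$ are mutually contiguous, and
\begin{equation}\label{adapt}
\ell_n(H_n,\log\sigma_n)-\ell_n(H,\log\sigma_n)=u_n\Delta_{n,1}-\tfrac12\sigma\iota(H)u_n^2+o_P(1).
\end{equation}
\end{theorem}

The right-hand side of \eqref{adapt} does not involve $w_n$, although $M^{-1/2}$ is much larger than $N^{-1/2}$.

The proof has four steps. We first replace the change of parameter by a block-diagonal change of covariance. We then reveal auxiliary variables that make the blocks independent, and show that they barely affect the score. This gives \eqref{lan} under both assumptions. Finally, we realize a change of scale as a nonlinear shift of the hidden path. The positivity of $J$ and $\iota(H)$ is proved in Section~3.

\subsection{Three elementary bounds}

Call a variable $\Xi$ \emph{tame} if $\Xi=1+\|\Gamma\|$, where $\Gamma$ is a centered Gaussian element of a normed space and $\E\|\Gamma\|\leq C$. All moments of a tame variable are bounded.

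\begin{lemma}\label{elem}
$(i)$ Let $\Xi=1+\|\Gamma\|$ be tame and $(\chi,\Gamma)$ be centered Gaussian, with $\Var\chi\asymp j^{2H}$. Then $\E[\Xi^k;\|\chi\|_\delta\leq a\Xi]\leq C_kap_j$ for all $a>0$ and $k\geq0$.

\noindent$(ii)$ For $j,r\geq1$, $\E[e^{-\|X_j\|_\delta};Y_j=\dots=Y_{j+r}]\leq Cr^{-c}p_j$.

\noindent$(iii)$ If $U$ is centered, $Y$ is discrete and $P(Y\neq y_0)=\epsilon$, then $\E|\E(U|Y)|^k\leq C_k\|U\|_{2k}^k\sqrt\epsilon$ for $k\geq1$.
\end{lemma}

\begin{proof}
$(i)$ Let $\bar\chi$ be the standardized version of $\chi$. Summing the Gaussian density along the grid gives
\begin{equation}\label{grid}
P(\|\chi\|_\delta\leq a,\ |\bar\chi|\geq y)\leq Cae^{-y^2/4}p_j .
\end{equation}
Write $\Gamma=\Gamma^\perp+\gamma\bar\chi$, with $\Gamma^\perp$ independent of $\chi$ and $\|\gamma\|\leq C$. On $\{y\leq|\bar\chi|<y+1\}$ we have $\Xi\leq C(1+y)+\|\Gamma^\perp\|$. Apply \eqref{grid} given $\Gamma^\perp$ and sum over $y=0,1,\dots$

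$(ii)$ Let $k=\lfloor\log_2r\rfloor$ and $Z_l=2^{-lH}(X_{j+2^l}-X_j)$ for $k/2\leq l\leq k$. The correlations of $Z$ decay geometrically, so its covariance matrix has bounded norm. Take $\chi=X_j$. By \eqref{grid}, we may discard the events $\|\chi\|_\delta>2^{kH/2}$ and $|\bar\chi|>c_0\sqrt k$, for any fixed $c_0>0$.

On what remains, constancy of $Y$ forces $F(Z)=0$ or $F(-Z)=0$, where $F(z)=\sum_l(z_l-1)_+$. This function is $C\sqrt k$-Lipschitz and $\E F(Z)\geq ck$. Write $Z=Z^\perp+z\bar\chi$ as above, with $|z|\leq C$. For small $c_0$ and large $k$, one of $F(\pm Z^\perp)$ lies at least $ck/2$ below its mean. This event is independent of $\chi$ and has probability at most $Ce^{-ck}$, by Gaussian concentration.

$(iii)$ On $\{Y\neq y_0\}$, use the Jensen and Cauchy--Schwarz inequalities. If $\epsilon\leq1/2$, centering gives $|\E(U|Y=y_0)|\leq2\|U\|_2\sqrt\epsilon$. The case $\epsilon>1/2$ is trivial.
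\end{proof}

\subsection{Reduction to a block-diagonal perturbation}

\begin{proposition}\label{red}
Let $\varepsilon>0$. There is $R_0$ such that, for every large power of two $R$, one can find symmetric matrices $B=B^u$, linear in $u\in\RR^2$, with the following properties.

\noindent$(a)$ $B$ is block-diagonal along the $R$-blocks. Its complete blocks are all equal and do not depend on $n$ or $\delta$. It vanishes on an incomplete block. Moreover, $|B_{jk}|\leq C(R_0)|u|\I_{|j-k|\leq R_0}$.

\noindent$(b)$ Let $P^t$ be the law of $\Y$ when $X$ has covariance $K_\theta+tB$, and let $G$ be the score of this family at $t=0$. If $u_n\to u$, then
$$\limsup_n\|u^T\Delta_n-G/\sqrt N\|_2\leq\varepsilon|u|,\qquad \limsup_n\|P_{\theta+u_n/\sqrt N}-P^{1/\sqrt N}\|_1\leq\varepsilon|u|.$$
\end{proposition}

\begin{proof}
Fix a nonzero $\phi\in C_c^\infty(0,1)$. We call $\phi_{x,s}=\phi((\cdot-x)/s)$ an atom with support $(x,x+s)$, and put $\psi_{x,s}=(\phi_{x,s}(j)-\phi_{x,s}(0))_{1\leq j\leq n}$. Define
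$$K[\alpha]=\int_0^\infty\!\!\int_\RR\alpha(x,s)\,a_\theta(s)\,\psi_{x,s}\psi_{x,s}^T\frac{dx\,ds}{s^2},\qquad a_\theta(s)=c(H)\sigma^2s^{2H}.$$
By translation invariance and scaling, $K[1]=K_\theta$ for a smooth positive function $c(H)$.

Suppose now that $X$ has any covariance $K$ with $K_\theta/2\leq K\leq2K_\theta$. Let $\cI(\dot K)$ be the $L^2$ norm of the score of $\Y$ in the direction $\dot K$. This is a seminorm, and revealing more data can only increase it. By the spectral representation of fBm, $\psi^TK^{-1}\psi\leq C\int|\hat g(\lambda)|^2|\lambda|^{1+2H}d\lambda$ whenever $\psi_j=g(j)-g(0)$ with $g\in C_c^\infty(\RR)$. With $\bar s=\max(s,1)$, this gives
\begin{equation}\label{one}
\cI(\psi_{x,s}\psi_{x,s}^T)\leq\psi_{x,s}^TK^{-1}\psi_{x,s}\leq C\bar s^{-2H}\min\{1,(n/s)^{2-2H}\}.
\end{equation}
For $s<1$ we have used a bump of unit width. For $s>n$ we have cut off $\phi_{x,s}-\phi_{x,s}(0)$ smoothly at scale $n$.

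Next fix $s\leq n$. Let $\psi_l$ come from atoms of width $s$ with disjoint supports in $(0,\infty)$, and let $j_l$ be the last point of $\{1,\dots,n\}$ in the $l$th support. Atoms with no such point are ignored. The spectral bound, interpolated between the exponents $0$ and $4$, yields $\bar s^{2H}\sum_l\psi_l\psi_l^T\leq CK$. Hence we can write
$$X=X'+c\bar s^H\sum_l\eta_l\psi_l,$$
where the $\eta_l$ are independent $\cN(0,1)$ variables, independent of $X'$.

Reveal $X'$. For $|c_l|\leq1$, the score in the direction $\sum_lc_l\psi_l\psi_l^T$ is then a constant times $\bar s^{-2H}\sum_lc_l\E(\eta_l^2-1|X',\Y)$. Given $X'$, its terms are independent and centered. The conditional probability that $\Y$ differs from $\lfloor X'/\delta\rfloor$ on the $l$th support is at most $2\exp(-c\bar s^{-2H}\min_j\|X_j'\|_\delta^2)$, where $j$ ranges over this support. The variable $1+\bar s^{-H}\max_j|X'_j-X_{j_l}|$ is tame. Parts $(iii)$ and $(i)$ of Lemma~\ref{elem} therefore give
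\begin{equation}\label{fam}
\cI\Big(\sum_lc_l\psi_l\psi_l^T\Big)^2\leq C\bar s^{-3H}\sum_lp_{j_l}\leq C\bar s^{-1-3H}N.
\end{equation}

Write the $x$-integral in $K[\alpha]$ as an average of sums over $x+s\ZZ$. Use \eqref{one} for the atoms that contain $0$ or have $s>n$, and \eqref{fam} for the others. We obtain
\begin{equation}\label{fisher}
\cI(K[\alpha])\leq C\int_0^\infty\sup_x|\alpha(x,s)|\Big(\sqrt N\min\{s^{2H},s^{-\frac{1-H}2}\}+\min\{s^{2H},1,(n/s)^{2-2H}\}\Big)\frac{ds}s .
\end{equation}

Let $\theta_n=\theta+u_n/\sqrt N$. Then $K_{\theta_n}=K_\theta+K[\alpha_n]/\sqrt N$, where $\alpha_n=\sqrt N(a_{\theta_n}/a_\theta-1)$ tends to $\alpha=u^T\nabla\log a_\theta$ and
$$|\alpha_n(s)|\leq C(1+|\log s|)\max(s,1/s)^{C/\sqrt N}.$$
For such functions the second term in \eqref{fisher} contributes $O(\log^2n)=o(\sqrt N)$. By dominated convergence, $\cI(K[\alpha_n-\alpha])=o(\sqrt N)$. We also have $\pm K[\alpha_n]\leq C(\log n)K_\theta$: this is clear for $s\in[1/n,n]$, and the remaining scales are controlled by \eqref{one} and the matrix bound for disjoint atoms.

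Define $B$ by keeping in $K[\alpha]$ only the atoms with $s\leq R_0$ whose support lies in an interval $(kR+\frac12,(k+1)R+\frac12)$ corresponding to a complete block. Then $(a)$ holds. The atoms with $s>R_0$ contribute at most $C|u|R_0^{-(1-H)/3}\sqrt N$ to $\cI$. Those with $s\leq R_0$ that straddle a block boundary satisfy \eqref{fam} with $\sum_lp_{j_l}\leq CN/R$. Those containing $0$ or meeting an incomplete block contribute $O(1)$. Thus, uniformly in $K$,
$$\limsup_nN^{-1/2}\cI(K[\alpha]-B)\leq|u|\big(CR_0^{-(1-H)/3}+C(R_0)R^{-1/2}\big).$$
Taking $K=K_\theta$ gives the first claim in $(b)$. For the second, integrate $\cI$ along the segment from $K_\theta+B/\sqrt N$ to $K_{\theta_n}$, which lies between $K_\theta/2$ and $2K_\theta$ for large $n$.
\end{proof}

\subsection{Localization of the score}

Fix $u$ and $B$ as above. In this subsection, constants may depend on $u$ and $R_0$, but not on $R$.

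\paragraph{A latent sequence.} Let $(\xi_j)_{j\in\ZZ}$ be centered Gaussian, with increments of spectral density $f-1$ and with $\xi_0\sim\cN(0,1)$ independent of the increments. We may write
$$X_j=\xi_j+W_j\qquad(j\geq1),$$
where the $W_j$ are independent $\cN(0,1)$ variables, independent of $\xi$. Let $Q_{jk}=Q_{j-k}$ be the Toeplitz matrix with symbol $q=1/(f-1)$. Since $q\asymp|\lambda|^{1+2H}$ and $|q^{(k)}(\lambda)|\leq C_k|\lambda|^{1+2H-k}$,
\begin{equation}\label{Q}
|Q_m|\leq C(1+|m|)^{-2-2H},\qquad\sum_mQ_m=0,\qquad\Big|\sum_{0<m\leq d}m^2Q_m\Big|\leq Cd^{1-2H}.
\end{equation}
The last bound uses $q''(0)=0$ if $H>1/2$, and the smoothness of $q$ if $H=1/2$. Put $D_mv_j=v_{j+m}-2v_j+v_{j-m}$. For sequences with finitely many nonzero increments, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{en}
v^TQv\asymp\sum_{m\geq1}m^{-2-2H}|D_mv|_2^2,\qquad|v_j-v_k|^2\leq C|j-k|^{2H}v^TQv .
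\end{equation}

The variables $\xi_j^*=(Q\xi)_j+\xi_0\I_{j=0}$ satisfy $\Cov(\xi_j^*,\xi_k)=\I_{j=k}$. Hence, given $\mathcal T_{n'}=\sigma(\xi_k:|k|>n')$, the remaining coordinates have precision matrix $Q+e_0e_0^T$ restricted to $[-n',n']$. The $\xi_j^*$ span the Gaussian space of $\xi$. Indeed, if $a\xi_0+U$ is orthogonal to all of them, with $U$ in the span of the increments, then the spectral integrand of $U$ is the constant $-a$, and $a=0$ because $f$ is not integrable. It follows that $\bigcap_{n'}\mathcal T_{n'}$ is trivial.

\paragraph{The score given $\xi$.} Let $\Phi_j(x)$ be minus the logarithm of the $\cN(x,1)$ probability of $[\delta Y_j,\delta Y_j+\delta)$. The law $P^t$ is obtained by giving $W$ the covariance $\mathrm{Id}+tB$. Therefore $G=\E(S|\Y)$, where
$$S=\tfrac12\E\big(W^TBW-\tr B\,\big|\,\xi,\Y\big)=\tfrac12\sum_{j,k}B_{jk}\big(\Phi_j'\Phi_k'-\I_{j=k}\Phi_j''\big)$$
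and $\Phi_j$ is evaluated at $\xi_j$. For an $L$-block $b$ with $L\geq R$, let $S_b$ be the part of this sum indexed by $b$. We claim that $\Phi_j''>0$ and that
\begin{equation}\label{h}
h_j:=\frac{(\partial_jS)^2}{\Phi_j''}\leq C\Upsilon_je^{-\|X_j\|_\delta},\qquad\Upsilon_j=\exp\Big(3\sum_{|k-j|\leq R_0}|W_k|\Big).
\end{equation}

Given $(\xi,\Y)$, the variable $W_j$ is a standard normal truncated to an interval $[a_-,a_+]$. Let $\pi_\pm$ be its density at $a_\pm$. Its mean is $\mu=\pi_--\pi_+=-\Phi_j'$, and $|\mu|\leq C(1+|W_j|)$. Integration by parts gives
$$\Phi_j''=\pi_-(\mu-a_-)+\pi_+(a_+-\mu)\in(0,1),$$
$$-\Phi_j'''=\pi_-(\mu-a_-)^2-\pi_+(a_+-\mu)^2-\mu(1-\Phi_j'').$$
For this law the bilinear form $\E F_1'F_2'-\Cov(F_1,F_2)$ is nonnegative, by the Poincar\'e inequality. The Cauchy--Schwarz inequality for $F_1=w$ and $F_2=(w-\mu)^2$ gives $\Phi_j'''^2\leq4\Phi_j''$.

If $a_-\leq-2$ and $a_+\geq2$, the formulas show that $\Phi_j''\geq\pi_-+\pi_+$ and
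$$\Phi_j''+\Phi_j'''^2/\Phi_j''\leq C(\pi_-a_-^4+\pi_+a_+^4)\leq Ce^{-\|\xi_j\|_\delta}.$$
Otherwise $\|\xi_j\|_\delta\leq2+|W_j|$. In both cases $\Phi_j''+\Phi_j'''^2/\Phi_j''\leq Ce^{2|W_j|-\|X_j\|_\delta}$. Since $\partial_jS=\Phi_j''\sum_kB_{jk}\Phi_k'-\frac12B_{jj}\Phi_j'''$, this proves \eqref{h}. Conditioning on $W$ also gives $\E\Upsilon_j^ke^{-\|X_j\|_\delta}\leq C_kp_j$.

\paragraph{Decoupling the blocks.} For each pair $e=\{j,k\}$ with $j<k$, put
$$a_e=|Q_{jk}|^{1/2}\big(e_j-\mathrm{sgn}(Q_{jk})e_k\big),\qquad\zeta_e(t)=t\,a_e^T\xi+\beta_e(t),$$
where the $\beta_e$ are new independent Brownian motions. Let $\cC_L$ be the set of pairs with one point in an $L$-block and the other outside that block. Let $\zeta^L=(\zeta_e(1))_{e\in\cC_L}$. For an $L$-block $b$, define
$$Q^b=Q|_{b\times b}+\mathrm{diag}\Big(\sum_{k\notin b}|Q_{jk}|\Big)_{j\in b},\qquad\nu_b=\Big(Q\xi-\sum_{e\in\cC_L}\beta_e(1)a_e\Big)\Big|_b .$$
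Computing covariances shows that the $\nu_b$ are independent, have laws $\cN(0,Q^b)$, and are independent of $\zeta^L$ and of $\xi$ outside $[1,n]$. Moreover, $Q^b\xi_b-\nu_b=\sum_{e\in\cC_L}\zeta_e(1)a_e|_b$. So, given $\zeta^L$, the vectors $\xi_b$ are independent Gaussian vectors with precisions $Q^b$ and means
\begin{equation}\label{mb}
\m_b=\xi_b-(Q^b)^{-1}\nu_b .
\end{equation}

We shall show that revealing $\zeta^R$ hardly changes the conditional expectation of $S$. The tool is a covariance inequality for the conditional law of $\xi$. Its proof combines the representation of \citet{HS} with conjugation by a weight, in the manner of \citet{CT}.

\begin{lemma}\label{cov}
Let $b\subset I\subset\ZZ$ be finite sets and $t\in[0,1]$. Let $\cC$ be a set of pairs, each separated by one of two given points. Let $A$ be the restriction to $I$ of $Q+t\sum_{e\in\cC}a_ea_e^T$, plus a nonnegative diagonal matrix. Consider a probability density on $\RR^I$ proportional to
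$$\exp\Big(-\tfrac12x^TAx+y^Tx-\sum_{j\in b}\Phi_j(x_j)\Big).$$
For a nonempty $Z\subset I$ and $r\geq1$, put $d_j=r+\dist(j,Z)$ and $\varsigma^2=r^{-2H}\sum_{z\in Z}\Var x_z$. There are $\kappa\in(0,\frac{1-H}2]$ and $C$, depending only on $Q$, such that for every smooth $F(x_b)$, every $i\in I$ and either sign,
$$\Cov(F,x_i)^2\leq C(A^{-1})_{ii}\sum_{j\in b}\Big(\min(1,\varsigma)+(d_j/d_i)^{\pm2\kappa}\Big)\E\frac{(\partial_jF)^2}{\Phi_j''}.$$
The inequality also holds with the large bracket replaced by $1$.
\end{lemma}

\begin{proof}
By Theorems 4.1 and 5.1 of \citet{BL},
\begin{equation}\label{BL}
\Var F\leq\sum_{j\in b}\E\frac{(\partial_jF)^2}{\Phi_j''},\qquad\E(x_i-\E x_i)^4\leq3(A^{-1})_{ii}^2 .
\end{equation}
This proves the last assertion, and we may assume $\varsigma\leq1$. Put $\tilde A=A+r^{-2H}\mathrm{diag}(\I_Z)$ and $\|v\|^2=v^T\tilde Av$. Vectors in $\RR^I$ are extended by zero, and $d$ is extended to $\RR$ by the same formula.

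\emph{Step 1: a Hardy inequality.} We claim that
\begin{equation}\label{hardy}
|v_j|\leq Cd_j^H\|v\|,\qquad\sum_jv_j^2d_j^{-1-2H}\leq C\|v\|^2 .
\end{equation}
The first bound follows from \eqref{en}. For the second, add to $Z$ one point on each side of the support of $v$. Let $\mathsf v$ interpolate $v$ with Fourier transform supported in $[-\pi,\pi]$. Write $[\mathsf v]_U$ for its Sobolev--Slobodeckij seminorm of order $H+\frac12$ on an interval $U$, so that $[\mathsf v]_\RR^2\asymp v^TQv$.

Let $U=(z,z')$ lie between consecutive points of $Z$, and let $\mathsf v_U$ be the affine function that agrees with $\mathsf v$ at $z$ and $z'$. As $\frac12<H+\frac12<\frac32$, the fractional Hardy inequality \citep[Theorem 1.4.4.4]{Gr}, Poincar\'e's inequality and scaling give
$$\int_U(\mathsf v-\mathsf v_U)^2\dist(\cdot,\partial U)^{-1-2H}\leq C[\mathsf v]_U^2 .$$
Also $\int_U\mathsf v_U^2d^{-1-2H}\leq Cr^{-2H}(v_z^2+v_{z'}^2)$. Sum over $U$ and use the embedding $v_j^2\leq C\int_j^{j+1}\mathsf v^2+C[\mathsf v]^2_{(j,j+1)}$. This proves \eqref{hardy}.

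\emph{Step 2: conjugation.} Since $d$ is $1$-Lipschitz, smoothing $\log d$ gives a function $g$ with $|g-\log d|\leq C$, $|g'|\leq C/d$ and $|g''|\leq C/d^2$. Let $\omega=e^{\mp\kappa g}$ and $c_{jk}=\cosh(\kappa(g_j-g_k))-1$. Then
$$(\omega v)^T\tilde A(\omega^{-1}v)-\|v\|^2=\sum_{j\neq k}\big(1-t\I_{\{j,k\}\in\cC}\big)Q_{jk}c_{jk}v_jv_k .$$
We show that this sum is $O(\kappa^2\|v\|^2)$ when $\kappa\leq1/4$. Write $m=k-j$.

If $|m|>d_j/2$, then $|m|\geq\max(d_j,d_k)/3$ and $c_{jk}\leq C\kappa^2|m|/\sqrt{d_jd_k}$. Hence $c_{jk}|v_jv_k|\leq C\kappa^2|m|(v_j^2/d_j+v_k^2/d_k)$, and \eqref{Q} and \eqref{hardy} bound the sum of these terms.

If $|m|\leq d_j/2$, then $d_k\asymp d_j$ and $c_{jk}=\frac12\kappa^2g'(j)^2m^2+O(\kappa^2|m|^3d_j^{-3})$. The pairs of $\cC$ separated by a point $o$ contribute at most $C\kappa^2\|v\|^2d_o^{2H-2}\sum_{m\leq Cd_o}m^{1-2H}$, which is acceptable. We may therefore drop the factor containing $t$. The remainder in the expansion of $c_{jk}$ is again handled by \eqref{Q} and \eqref{hardy}. The leading term sums to
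$$\frac{\kappa^2}2\sum_jg'(j)^2v_j\sum_{0<m\leq d_j/2}m^2Q_m\,(2v_j+D_mv_j).$$
For the part containing $2v_j$, use the last bound in \eqref{Q}. For the other part, the Cauchy--Schwarz inequality in $m$ gives the bound
$$C\kappa^2\sum_j|v_j|d_j^{-\frac12-H}\Big(\sum_{m\geq1}m^{-2-2H}(D_mv_j)^2\Big)^{1/2}\leq C\kappa^2\|v\|^2,$$
by \eqref{en} and \eqref{hardy}. Thus $(\omega v)^T\tilde A(\omega^{-1}v)\geq\frac12\|v\|^2$ for small $\kappa$.

\emph{Step 3: the covariance.} Tilt the density by $\rho=\exp(-\frac12r^{-2H}\sum_{z\in Z}(x_z-\E x_z)^2)$, and denote the new expectation by $\tilde\E$. The new potential $V$ has Hessian $\tilde A+\mathrm{diag}(\Phi'')$. The Helffer--Sj\"ostrand representation states that
$$\widetilde{\Cov}(F,x_i)=\tilde\E\,\nabla F^Tw,\qquad(\mathcal L+\nabla^2V)w=e_i,$$
where the nonnegative operator $\mathcal L=-\sum_j(\partial_j^2-\partial_jV\,\partial_j)$ acts on each coordinate. Take the scalar product with $\omega^2w$ and put $v=\omega w$. Step 2 gives
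$$\tfrac12\tilde\E\|v\|^2+\sum_{j\in b}\omega_j^2\tilde\E\,\Phi_j''w_j^2\leq\omega_i\tilde\E v_i\leq\tfrac12\omega_i^2(A^{-1})_{ii}+\tfrac12\tilde\E\|v\|^2 .$$
By the Cauchy--Schwarz inequality,
$$\widetilde{\Cov}(F,x_i)^2\leq(A^{-1})_{ii}\sum_{j\in b}(\omega_i/\omega_j)^2\,\tilde\E\frac{(\partial_jF)^2}{\Phi_j''}.$$
Finally, $\E(1-\rho)\leq\varsigma^2/2$. So $\tilde\E\leq2\E$ on nonnegative functions, and $\|1-\rho\|_4\leq\sqrt\varsigma$. H\"older's inequality gives
$$|\Cov(F,x_i)|\leq|\widetilde{\Cov}(F,x_i)|+C\sqrt{\varsigma\Var F}\,\|x_i-\E x_i\|_4 ,$$
and \eqref{BL} finishes the proof.
\end{proof}

\begin{proposition}\label{loc}
There is $\gamma>0$ such that $\|\E(S|\zeta^R,\Y)-G\|_2^2\leq CR^{-\gamma}N$ for all large $R$ and $n\geq R$.
\end{proposition}

\begin{proof}
Let $L_*$ be the first power of two with $L_*\geq n$. We reveal the auxiliary variables in stages.

In an ordinary stage, $R<L\leq L_*$. We start from $(\Y,\zeta^L)$ and observe $\zeta_e$ up to time $t$ for $e\in\cC=\cC_{L/2}\setminus\cC_L$. The $L$-blocks stay conditionally independent, and each has at most one new cut.

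In the initial stage, $L=L_*$. We start from $(\Y,\mathcal T_{n'})$, with $n'>2n$, and take $\cC=\cC_L$. The cuts are $\frac12$ and $n+\frac12$. The pairs $\{j,k\}$ with $|k|>n'$ amount to one noisy observation of $\xi_j$. Our bounds will be uniform in $n'$. Since $\Y$ is discrete and the tail field is trivial, $\E(S|\Y,\mathcal T_{n'})\to G$ in $L^2$.

Let $\cF_t$ be the filtration of a stage. The filtering equation \citep[Theorem 8.1]{LS}, used as in the stochastic localization of \citet{El}, gives
\begin{equation}\label{filt}
\|\E(S|\cF_1)-\E(S|\cF_0)\|_2^2=\int_0^1\sum_{e\in\cC}\E\Cov(S,a_e^T\xi|\cF_t)^2\,dt .
\end{equation}
Fix an $L$-block $b$. Take $I=b$ in an ordinary stage and $I=[-n',n']\cap\ZZ$ in the initial one. The conditional law of $\xi_I$ has the form required in Lemma~\ref{cov}, with a deterministic matrix $A_t$. Let $P_b$ be the sum of $p_j$ over the full interval of length $L$ defining $b$. We claim that, for $i\in I$,
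\begin{equation}\label{gain}
\E\Cov(S_b,\xi_i|\cF_t)^2\leq CL^{-c}(A_t^{-1})_{ii}P_b .
\end{equation}

Let $\cZ=\{j:j,j+1\in b,\ Y_j\neq Y_{j+1}\}$ and $r_k=L^{1-k\eta}$, with $\eta>0$ small. We apply Lemma~\ref{cov} in one of three ways.
\begin{itemize}
\item If $\cZ$ is empty, we use its last assertion.
\item If $r_2\leq\dist(i,\cZ)<\infty$, we take the plus sign, $r=r_3$, and a maximal $r_3$-separated subset $Z$ of $\cZ$.
\item Otherwise we take the minus sign, $r=r_2$, and $Z=\{z\}$ with $z\in\cZ$ and $|z-i|<r_2$.
\end{itemize}
In all cases, $\Cov(S_b,\xi_i|\cF_t)^2\leq C(A_t^{-1})_{ii}\sum_{j\in b}\E(\lambda_jh_j|\cF_t)$, where
$$\lambda_j=L^{-2\kappa\eta}+\I_{|j-i|\leq r_1}+L^{4\kappa\eta}\I_{\dist(j,\cZ)>r_3}+\min(1,\varsigma)\I_{\cZ\neq\emptyset}.$$

By \eqref{h}, $\E h_j+\E h_j^2\leq Cp_j$. The sum of $p_j$ over a window of length $r$ in $b$ is at most $C(r/L)^{1-H}P_b$. This handles the first two terms of $\lambda_j$. Since $\kappa\leq(1-H)/2$, it also handles the third when $j$ is within $r_3$ of the right end of $b$. For other $j$, the third term requires $Y$ to be constant on $[j,j+r_3]$. By \eqref{h}, the Cauchy--Schwarz inequality and Lemma~\ref{elem}$(ii)$, it contributes at most $CL^{4\kappa\eta}r_3^{-c}P_b$, which is acceptable for small $\eta$.

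For the last term, let $O=\max_{j,j+1\in b}(|X_{j+1}-X_j|+|W_j|)$. If $z\in\cZ$, then $\xi_z$ lies within $O$ of a level determined by $\Y$. As $|Z|\leq L^{3\eta}+1$, we have $\varsigma^2\leq CL^{-H}\E(O^2|\cF_t)$ for small $\eta$. Lemma~\ref{elem}$(i)$ and a union bound give $\E[O^{2k};\cZ\neq\emptyset]\leq C_k(\log L)^kP_b$. By Markov's inequality,
$$P(\varsigma>L^{-H/4},\ \cZ\neq\emptyset)\leq CL^{-3}P_b .$$
Since $\E(\sum_{j\in b}h_j)^2\leq CLP_b$, the last term contributes at most $C(L^{-H/4}+L^{-1})P_b$. This proves \eqref{gain}.

It remains to sum over the pairs. Let $n_i$ be one plus the distance from $i$ to the nearest cut made for $b$ in this stage. By \eqref{Q},
$$\varpi_i:=\sum_{k:\{i,k\}\in\cC}|Q_{ik}|\leq Cn_i^{-1-2H}\min(1,L/n_i).$$
Also by \eqref{Q}, some $Q_{m_0}$ is negative. For large $R$, each cut separates a pair of $\cC$ at distance $m_0$, and this pair adds $ct(v_j+v_{j+m_0})^2$ to $v^TA_tv$. Moreover, within distance $CL$ of the cut there is a point $k$ with $v_k^2\leq v^TA_tv$: take $k\notin b$ in an ordinary stage and $k=0$ in the initial one. By \eqref{en},
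$$(A_t^{-1})_{ii}=\sup_v\frac{v_i^2}{v^TA_tv}\leq Cn_i^{2H}+C\min(L^{2H},1/t).$$
Hence $\int_0^1\sum_{i\in I}\varpi_i(A_t^{-1})_{ii}\,dt\leq C\log L$. With \eqref{gain} and $\sum_bP_b\leq CN$, this bounds \eqref{filt} by $CL^{-c}(\log L)N$. Summing over the stages completes the proof.
\end{proof}

\subsection{Expansion of the likelihood}

From now on, constants may also depend on $R$. We number the complete $R$-blocks by $b=1,2,\dots$ and let $j_b$ be the first point of block $b$. The next lemma is a periodic version of the second-moment argument of \citet{PR}.

\begin{lemma}\label{lln}
Let $\eta_b$ be either $\m_b-X_{j_b}\I$ or $X_{j_b+m}-X_{j_b}$, with $m$ fixed. Let $F_n(x,\eta)$ be $\delta$-periodic in $x$, with $|F_n(x,\eta)|\leq Ce^{C|\eta|-\|x\|_\delta}$. Then
$$\frac1N\sum_bF_n(X_{j_b},\eta_b)-\frac1R\int_{-\delta/2}^{\delta/2}\E F_n(x,\eta_1)\,dx\longrightarrow0\quad\text{in }L^2 .$$
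\end{lemma}

\begin{proof}
The sequence $(\eta_b)$ is stationary Gaussian, and its covariances tend to zero by the Riemann--Lebesgue lemma and \eqref{Q}. The functions $k^{-H}\min(1,k|\lambda|)$ tend weakly to zero in $L^2(f)$. Therefore $\Cov(\eta_b,X_{j+k}-X_j)=o(k^H)$, uniformly in $b$ and $j$. Adjacent increments of fBm have correlation bounded away from $\pm1$.

It follows that there is $b_0$ with the following property. If $b\geq b_0$ and $b'-b\geq b_0$, then given $(\eta_b,\eta_{b'})$, the vector $(X_{j_b},X_{j_{b'}}-X_{j_b})$ has covariance at least $c\,\mathrm{diag}(j_b^{2H},(j_{b'}-j_b)^{2H})$. Its conditional density modulo $\delta$ is then at most $Cp_{j_b}p_{j_{b'}-j_b}$. Since $\delta=o(n^H)$, this density equals $\delta^{-2}(1+o(1))$ uniformly when both $j_b$ and $j_{b'}-j_b$ exceed $\epsilon n$. For such pairs, $\eta_b$ and $\eta_{b'}$ are also asymptotically independent in total variation.

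Discard the first $b_0$ terms, which are bounded in $L^2$. In the second moment of the sum, the pairs with $|b'-b|<b_0$ contribute $O(N)$. The other pairs that are not $\epsilon n$-separated as above contribute $O(\epsilon^{1-H}N^2)$. The remaining pairs give the square of the asserted limit. The first moment is computed in the same way.
\end{proof}

\begin{proposition}\label{exp}
Under \textbf{[F]} or \textbf{[C]}, $\E\Delta_n\Delta_n^T$ converges to a nonnegative matrix $J$, $\Delta_n\stackrel d\to\cN(0,J)$, and \eqref{lan} holds. Under \textbf{[C]}, $J$ does not depend on the sequence $(\delta_n)$.
\end{proposition}

\begin{proof}
We may assume $u_n\to u$. Put $G_b=\E(S_b|\zeta^R,\Y)$ and $t=N^{-1/2}$. Given $\varepsilon$, Propositions~\ref{red} and \ref{loc} provide $R_0$ and $R$ such that
\begin{equation}\label{approx}
\limsup_n\Big\|u^T\Delta_n-t\sum_bG_b\Big\|_2\leq2\varepsilon|u|.
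\end{equation}

Suppose that $(\zeta^R,\Y)$ is observed and that $W$ has covariance $\mathrm{Id}+tB$. The law of $\zeta^R$ does not depend on $t$, and the blocks are conditionally independent. So the likelihood ratio against $t=0$ is
$$\Lambda_n=\prod_b(1+tG_b+t^2G_b^*).$$
Here $G_b^*$ is the conditional expectation of the Taylor remainder of the Gaussian density ratio on block $b$. This remainder is centered and has bounded moments. Given $\zeta^R$, the terms $G_b$ and $G_b^*$ are centered, and Lemma~\ref{elem}$(iii)$ yields
\begin{equation}\label{mom}
\E(G_b^2+G_b^4+G_b^{*2}\,|\,\zeta^R)\leq C\exp\big(-c\min_{j\in b}\|\m_{b,j}\|_\delta^2\big).
\end{equation}
The expectations of the right-hand sides sum to $O(N)$. Consequently
$$\log\Lambda_n=t\sum_bG_b-\tfrac12t^2\sum_b\E(G_b^2|\zeta^R)+o_P(1).$$

The conditional variance $\E(G_b^2|\zeta^R)$ is a function of $\m_b$, invariant under addition of $\delta\I$. Under \textbf{[F]} this function does not depend on $n$. Under \textbf{[C]} it converges pointwise to the Fisher information contained in the signs of the block. By \eqref{mom}, Lemma~\ref{lln} and dominated convergence, $t^2\sum_b\E(G_b^2|\zeta^R)$ tends in $L^2$ to a constant $u^TJ_\varepsilon u$. The conditional Lyapunov theorem gives $t\sum_bG_b\stackrel d\to\cN(0,u^TJ_\varepsilon u)$. By \eqref{approx}, the matrices $J_\varepsilon$ converge to some $J$ as $\varepsilon\to0$, and the assertions about $\Delta_n$ follow.

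Now let $\varepsilon$ tend to zero slowly enough with $n$. Then $\Lambda_n-\exp(u^T\Delta_n-\frac12u^TJu)\to0$ in probability. Both $\Lambda_n$ and its limit in law have mean one, so $(\Lambda_n)$ is uniformly integrable. As $\Lambda_n$ is close in probability to a function of $\Y$, truncation shows that $\E(\Lambda_n|\Y)-\Lambda_n\to0$ in $L^1$. But $\E(\Lambda_n|\Y)=dP^t/dP_\theta$, so Proposition~\ref{red}$(b)$ gives \eqref{lan}.
\end{proof}

The law of $\Y$ depends on $(\sigma,\delta)$ only through $\delta/\sigma$. Under \textbf{[C]} we therefore have $J_{11}=\sigma\iota(H)$, which defines $\iota(H)$.

\subsection{Changing the scale}

Dividing $\sigma$ by $1+\tau$ is the same as replacing $\delta$ by $\delta'=(1+\tau)\delta$. Let $P'$ and $\Delta'_{n,1}$ be the law and the normalized $H$-score for the step $\delta'$.

\begin{proposition}\label{scale}
Assume \textbf{[C]} and $\tau=O(M^{-1/2})$. Then $P'$ and $P_\theta$ are mutually contiguous, and $\Delta'_{n,1}-\Delta_{n,1}\to0$ in probability.
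\end{proposition}

Together with Proposition~\ref{exp} for the step $\delta'$, this proves the contiguity statement and \eqref{adapt} in Theorem~\ref{main}.

\begin{proof}
We construct a shift that carries each level $l\delta$ to $l\delta'$ and leaves most fine fluctuations of the path unchanged.

\emph{Step 1: the shift.} Let $T$ be the power of two with $T\leq\delta^{1/H}<2T$, and let $n'$ be the first multiple of $T$ with $n'\geq n$. We use $X_j=\xi_j+W_j$ for $1\leq j\leq n'$, and $X_0=0$. A dyadic interval $I\subset[0,n']$ has generation $k\geq0$ if its length is $2^{-k}T\geq2$. On the integers we have the Faber--Schauder expansion
$$X=X^0+\sum_Ic_I\varphi_I .$$
Here $X^0$ interpolates $X$ linearly between multiples of $T$, $\varphi_I$ is the tent of height one on $I$, and $c_I$ is the deviation of $X$ from its chord at the midpoint of $I$.

Fix a smooth $\varrho$ with $\varrho(x)=x$ on $[-1,1]$, $|\varrho|\leq2$ and $0\leq\varrho'\leq1$. Let $t_k=c\,\delta\,2^{-kH/2}$, with $2\sum_kt_k\leq\delta/8$. As in wavelet shrinkage \citep{DoJo}, put
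$$\tilde X=X^0+\sum_I\big(c_I-t_k\varrho(c_I/t_k)\big)\varphi_I ,$$
where $k$ is the generation of $I$. Then $|\tilde X_j-X_j|\leq\delta/8$ for every path. Fix a smooth nondecreasing $g$ with $g(x+1)=g(x)+1$ and $g=0$ on $[-\frac14,\frac14]$. Define $v=\delta g(\tilde X/\delta)$ on $[0,n']$, and extend it by constants on both sides. Then
\begin{equation}\label{v}
|v_j-X_j|\leq2\delta,\qquad v_j=l\delta\ \text{ whenever }\ |X_j-l\delta|\leq\delta/8 .
\end{equation}
Since $(X_j+\tau v_j)/(1+\tau)=X_j-\frac\tau{1+\tau}(X_j-v_j)$, it follows for large $n$ that
\begin{equation}\label{same}
\lfloor(X_j+\tau v_j)/\delta'\rfloor=Y_j\qquad(1\leq j\leq n).
\end{equation}

\emph{Step 2: its energy.} For $I$ of generation $0$, let $k_I$ be the smallest $k\geq0$ such that $|c_{I'}|\leq t_{k'}$ for all $I'\subset I$ of any generation $k'\geq k$. The coefficient $c_{I'}$ has standard deviation at most $C\delta2^{-k'H}$, so $P(k_I>k)\leq C\exp(-c2^{kH})$.

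On $I$, the function $\tilde X$ has $2^{k_I}$ linear pieces, and its oscillation is at most $C\delta\Xi_I$ with $\Xi_I$ tame. Thus the supremum and the total variation of $v'$ on $I$ are at most $C4^{k_I}\Xi_I^2\delta/T$. For $m\leq T$ we use $D_mv_j=\int(m-|x-j|)_+v''(dx)$, and for $m>T$ we use \eqref{v}. This gives
$$\E|D_mv|_2^2\leq\begin{cases}CM\delta^2m^3/T^2,&m\leq T,\\ C(n+m)\min(m,n)^{2H},&m>T.\end{cases}$$
By \eqref{en}, $\E\,v^TQv\leq CM$. For every $\epsilon>0$ we have $q^2\leq\epsilon q+C_\epsilon\sin^4(\lambda/2)$. Since $\delta/T\to0$, the bound for $m=1$ gives
\begin{equation}\label{Qv}
\E|Qv|_2^2=o(M).
\end{equation}

\emph{Step 3: contiguity.} Condition on $W$, and let $\dot v=(\partial v_j/\partial\xi_k)_{1\leq j,k\leq n'}$. At a multiple $j$ of $T$, $v_j$ depends only on $\xi_j$. Inside an interval $I$ of generation $0$, it depends only on $\xi|_I$. So $\dot v$ is block triangular. The block for the interior of $I$ has rank at most $2^{k_I}$ and $\ell^\infty$ operator norm at most $C(1+k_I)$. The eigenvalues $\lambda_i$ of $\dot v$ therefore satisfy $\E\sum_i|\lambda_i|^2\leq CM$.

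The event $\Omega_n=\{\max_Ik_I\leq\log M\}$ is convex in $\xi$, and its probability tends to one. On it, $v$ is $C\log M$-Lipschitz in the supremum norm, so $\xi\mapsto\xi'=\xi+\tau v$ is injective for large $n$.

The shift $v$ takes values in a fixed finite-dimensional subspace of the Cameron--Martin space of $\xi$, on which the squared norm is $v^TQv$. Let $U=v^TQ\xi-\tr\dot v$. Gaussian integration by parts gives $\E U^2=\E\,v^TQv+\E\tr(\dot v^2)\leq CM$. Let $\rho$ be the density of the law of $\xi'$ on $\Omega_n$ with respect to the law of $\xi$. The change-of-variables formula, which is the finite-dimensional case of \citet{Ra}, gives on $\Omega_n$
\begin{align*}
\log\rho(\xi')&=\tau v^TQ\xi+\tfrac12\tau^2v^TQv-\log\det(\mathrm{Id}+\tau\dot v)\\
&=\tau U+O\Big(\tau^2v^TQv+\tau^2\sum_i|\lambda_i|^2\Big)=O_P(1).
\end{align*}
Hence the law of $(\xi',W,\beta)$ is contiguous to that of $(\xi,W,\beta)$. By \eqref{same}, $P_\theta$ is contiguous to $P'$. Exchanging $\delta$ and $\delta'$ gives the converse.

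\emph{Step 4: the scores.} Take $u=(1,0)^T$ in \eqref{approx}. Let $\Gamma(\m,\cdot)$ be the conditional score of the signs of a block with mean $\m$, multiplied by a smooth compactly supported cutoff in $\m$. It is Lipschitz in $\m$ and does not depend on $\delta$. Put
$$\tilde G_b=\sum_{l\in\ZZ}\Gamma\big(\m_b-l\delta\I,\ (\I_{Y_j\geq l})_{j\in b}\big).$$
Given $\zeta^R$, the differences $G_b-\tilde G_b$ are independent and centered. Where the cutoff equals one, their conditional variance tends to zero as $\delta\to\infty$. By \eqref{mom} and Lemma~\ref{lln}, a wide enough cutoff gives
$$\limsup_n\Big\|\Delta_{n,1}-N^{-1/2}\sum_b\tilde G_b\Big\|_2\leq3\varepsilon .$$
The same bound holds for the step $\delta'$. Let $\tilde G_b'$ be computed from $(\xi',W,\beta)$ with that step. By contiguity and \eqref{same}, and since $\varepsilon$ is arbitrary, it suffices to show that $\sum_b(\tilde G_b'-\tilde G_b)=o_P(\sqrt N)$.

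By \eqref{mb}, the first arguments of $\Gamma$ in the $l$th terms differ by
$$\tau(v_b-l\delta\I)-\epsilon_b,\qquad\epsilon_b=\tau(Q^b)^{-1}(Qv)_b .$$
By \eqref{Qv}, $\sum_b|\epsilon_b|^2=o_P(1)$, so we may assume $|\epsilon_b|\leq1$. Let $U_b=|X_b-\m_b|$. At most two values of $l$ give a nonzero term, and for these \eqref{v} implies $|\m_b-l\delta\I|\leq C(1+|\tau|\delta+|\tau|U_b)$.

If $U_b\leq\delta/16$, then \eqref{v} gives $v_b=l\delta\I$. The arguments differ only by $\epsilon_b$, and $\m_b$ is within a constant of $l\delta\I$. There are $O_P(N)$ such blocks. If $U_b>\delta/16$, which has probability at most $Ce^{-c\delta^2}$, the arguments differ by at most $|\epsilon_b|+C|\tau|U_b$. Altogether,
$$\Big|\sum_b(\tilde G_b'-\tilde G_b)\Big|\leq O_P(\sqrt N)\Big(\sum_b|\epsilon_b|^2\Big)^{1/2}+O_P\big(n|\tau|e^{-c\delta^2}\big)=o_P(\sqrt N),$$
because $n|\tau|=O(\sqrt{N\delta^{1+1/H}})$.
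\end{proof}

\section{Estimation of the Hurst exponent from rounded data}

\subsection{Estimation method and asymptotic results}

We first construct an explicit estimator with the optimal rates. It is based on the absolute variations
$$V(m)=\sum_{i=1}^{n-m_*}|Y_{i+m}-Y_i|,$$
where $m_*$ is the largest lag in use. \citet{R09} showed that such sums suit rounded diffusions. The reason is the identity $\int_0^\delta|\lfloor(x+\eta)/\delta\rfloor-\lfloor x/\delta\rfloor|\,dx=|\eta|$. With Lemma~\ref{lln} for $R=1$, it gives
\begin{equation}\label{V}
V(m)/N\longrightarrow\sigma\sqrt{2/\pi}\,m^H\quad\text{in probability.}
\end{equation}

Thus $\tilde H=\log_2(V(2)/V(1))$ is consistent. Its error, however, contains slowly decaying long-range terms. We remove them by Richardson extrapolation across the lags. Let $k_0=\lceil3/\min(\tilde H,1-\tilde H)\rceil$ and
$$\Pi_h^0(z)=\prod_{a,b\geq0,\ 1\leq a+b\leq k_0}\big(z-2^{h+ah+b(1-h)}\big),\qquad\Pi_h(z)=(z-2^h)\Pi_h^0(z).$$
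For a polynomial $\Pi(z)=\sum_lc_lz^l$, write $V[\Pi]=\sum_lc_lV(2^l)$. Let $\bar H$ be the zero of $h\mapsto V[\Pi_h]$ closest to $\tilde H$, and let
$$\bar\sigma=\sqrt{\frac\pi2}\ \frac{V[\Pi^0_{\bar H}]}{N\,\Pi^0_{\bar H}(2^{\bar H})}.$$
Here and below, an estimator is given an arbitrary value when its definition fails or leaves the parameter space.

\begin{proposition}\label{rate}
Assume \textbf{[F]} or \textbf{[C]}. There is $C$ such that, for every sequence $\theta_n=(H_n,\log\sigma_n)=\theta+O(N^{-1/2})$ and every $A>0$,
$$\limsup_nP_{\theta_n}\Big(\sqrt N\,|\bar H-H_n|+\sqrt M\,|\bar\sigma-\sigma_n|>A\Big)\leq C/A^2 .$$
\end{proposition}

\begin{proof}
By Proposition~\ref{exp}, $P_{\theta_n}$ is contiguous to $P_\theta$, so \eqref{V} also holds under $P_{\theta_n}$. With probability tending to one, $k_0$ takes one of two deterministic values. We may thus fix $k_0$, with $k_0\min(H,1-H)>2$. The moment bounds below are locally uniform in $\theta$, and we drop the index $n$ from the parameter.

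Let $(\mathcal B_i)$ be the filtration of the Brownian motion in the representation of \citet{MVN}. For $t\geq1$,
$$X_{i+ts}=X_i+t^H\big(\mu(s)+\mu^\perp(s)\big),\qquad s>0 .$$
Here $\mu$ is smooth and $\mathcal B_i$-measurable, and $\mu^\perp$ is independent of $\mathcal B_i$ with variance $c_1s^{2H}$. Their laws do not depend on $i$ or $t$. The variable $\Xi=1+\|\mu\|_{C^{k_0+2}[1,2]}$ is tame.

For $m\leq m_*$, put
$$x=(m/t)^H,\quad y=(m/t)^{1-H},\quad Z=\frac{X_{i+t}+X_{i+t+m}}{2t^H},\quad Z'=\frac{X_{i+t+m}-X_{i+t}}{m^H}.$$
Let $\dot\mu=(\mu(1+xy)-\mu(1))/(xy)$. Given $\mathcal B_i$, the vector $(Z,Z')$ is Gaussian. Its mean is $(t^{-H}X_i+\frac12(\mu(1)+\mu(1+xy)),\,y\dot\mu)$, and
$$\Var Z'=\sigma^2-y^2\E\dot\mu^2,\qquad\Cov(Z,Z')=\frac{c_1y}2\,\frac{(1+xy)^{2H}-1}{xy},$$
$$\Var Z=\frac{c_1}2\big(1+(1+xy)^{2H}\big)-\frac{x^2}4\Var Z' .$$
These expressions are smooth functions of two free variables $x,y\geq0$, and the covariance is nondegenerate at $(0,0)$. Let $\psi_{x,y}$ be the corresponding density. Counting the levels between the two endpoints gives, for large $t$,
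$$\E\big(|Y_{i+t+m}-Y_{i+t}|\,\big|\,\mathcal B_i\big)=x\int_\RR\int_{-1/2}^{1/2}|z|\sum_{l\in\ZZ}\psi_{x,y}(l\delta t^{-H}+xzs,\,z)\,ds\,dz .$$
The derivatives of the double integral in $(x,y)$, up to order $k_0+1$, are at most $C\Xi^C(1+t^H/\delta)$. Since $x(1+t^H/\delta)\leq C$, Taylor's formula yields
\begin{equation}\label{taylor}
\E\big(|Y_{i+t+m}-Y_{i+t}|\,\big|\,\mathcal B_i\big)=\sum_{a+b\leq k_0}c_{ab}\,m^{H+aH+b(1-H)}+O(\Xi^Ct^{-2}).
\end{equation}
The random coefficients $c_{ab}$ do not depend on $m$. The coefficient $c_{00}$ is $\sigma\sqrt{2/\pi}$ times the sum over $\delta\ZZ$ of a Gaussian density with variance $c_1t^{2H}$. By Poisson summation,
\begin{equation}\label{poisson}
\big|c_{00}-\sigma\sqrt{2/\pi}\,\delta^{-1}\big|\leq Ct^{-H}\exp(-ct^{2H}/\delta^2).
\end{equation}

Write $V[\Pi_H]=\sum_i\vartheta_i$, where $\vartheta_i$ collects the increments starting at $i$ and is $\mathcal B_{i+m_*}$-measurable. The roots of $\Pi_H$ annihilate every term of the sum in \eqref{taylor}. Also, $\vartheta_i$ vanishes unless $\|X_i\|_\delta\leq\max_{m\leq m_*}|X_{i+m}-X_i|$. By Lemma~\ref{elem}$(i)$, $\E\vartheta_i^2\leq Cp_i$ and $|\E\vartheta_i\vartheta_{i+m_*+t}|\leq Cp_it^{-2}$. Therefore
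\begin{equation}\label{varH}
\E V[\Pi_H]^2\leq CN .
\end{equation}
For $\Pi_H^0$, only the term $c_{00}$ survives. The right-hand side of \eqref{poisson} sums over $t$ to at most $C\delta^{1/H-1}=CN/M$. Subtracting $\sigma\sqrt{2/\pi}\,\Pi_H^0(2^H)/\delta$ from each summand, the same argument gives
\begin{equation}\label{varS}
\E\big(V[\Pi_H^0]-N\sigma\sqrt{2/\pi}\,\Pi_H^0(2^H)\big)^2\leq CN^2/M .
\end{equation}

By \eqref{V}, the function $h\mapsto V[\Pi_h]/N$ converges in $C^1$ to $\sigma\sqrt{2/\pi}\,\Pi_h(2^H)$. The limit has a simple zero at $h=H$, so \eqref{varH} gives the bound for $\bar H$. Replacing $\bar H$ by $H$ in the definition of $\bar\sigma$ changes it by $O(|\bar H-H|)$ with probability tending to one. Since $M\leq CN$, \eqref{varS} gives the bound for $\bar\sigma$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Only positivity remains. Suppose that $u^TJu=0$, where $u\neq0$ under \textbf{[F]} and $u=(1,0)^T$ under \textbf{[C]}. By \eqref{lan}, $\|P_{\theta+\lambda u/\sqrt N}-P_\theta\|_1\to0$ for every $\lambda$. For large $\lambda$ this contradicts Proposition~\ref{rate}, whose constant does not depend on $\lambda$. Under \textbf{[F]} we have used that $M\asymp N$.
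\end{proof}

We now improve the estimator by Le Cam's method of discretization and quadratic interpolation \citep{LY}. Round $\bar H$ to the nearest multiple $H^*$ of $N^{-1/2}$. Round $\log\bar\sigma$ to the nearest multiple $s^*$ of $2^{-k}$, where $k=\lceil\frac12\log_2(n\delta^{-1/\bar H})\rceil$.
\begin{itemize}
\item Under \textbf{[F]}, interpolate $\ell_n$ by a quadratic polynomial at the six points $(H^*,s^*)+N^{-1/2}\{0,\pm e_1,\pm e_2,e_1+e_2\}$. Let $\widehat\theta=(\widehat H,\log\widehat\sigma)$ be its maximizer.
\item Under \textbf{[C]}, interpolate $\ell_n(\cdot,s^*)$ by a parabola at $H^*$ and $H^*\pm N^{-1/2}$. Let $\widehat H$ be its maximizer, and put $\widehat\sigma=\bar\sigma$.
\end{itemize}

\begin{theorem}\label{eff}
Let $H\in(0,1)$ and $\sigma>0$. Put $\gamma_*^2=(J^{-1})_{11}$ under \textbf{[F]} and $\gamma_*^2=1/(\sigma\iota(H))$ under \textbf{[C]}.

\noindent$(i)$ We have $\sqrt N(\widehat H-H)\stackrel d\to\cN(0,\gamma_*^2)$ and $\sqrt M(\widehat\sigma-\sigma)=O_P(1)$. Under \textbf{[F]}, $\sqrt N(\widehat\theta-\theta)\stackrel d\to\cN(0,J^{-1})$. These statements remain true, with the corresponding centering, under all the local alternatives of Theorem~\ref{main}.

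\noindent$(ii)$ For every estimator $\check H$ and every bounded, continuous, nondecreasing $w\geq0$,
$$\lim_{A\to\infty}\liminf_n\sup_{|\theta'-\theta|\leq A/\sqrt N}\E_{\theta'}\,w\big(\sqrt N|\check H-H'|\big)\geq\E\,w\big(|\cN(0,\gamma_*^2)|\big).$$
Under \textbf{[C]} this holds even when $\sigma$ is known.

\noindent$(iii)$ The rate $\sqrt M$ is optimal, even when $H$ is known. For every $A>0$ and every estimator $\check\sigma$,
$$\liminf_n\max_{\sigma'\in\{\sigma,\ \sigma e^{2A/\sqrt M}\}}P_{(H,\log\sigma')}\big(\sqrt M\,|\log(\check\sigma/\sigma')|\geq A\big)>0 .$$
\end{theorem}

\begin{proof}
$(i)$ By Proposition~\ref{rate} and $\log\delta=o(\sqrt N)$, we have $n\delta^{-1/\bar H}/M\to1$ in probability. So, with probability arbitrarily close to one, $(H^*,s^*)$ belongs to a deterministic set of bounded cardinality. The coordinates of its points are within $O(N^{-1/2})$ of $H$ and $O(M^{-1/2})$ of $\log\sigma$.

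The expansions \eqref{lan} and \eqref{adapt} therefore hold at the random interpolation points. In local coordinates, the coefficients of the fitted polynomial agree with those of the expansion up to $o_P(1)$, apart from the constant term. Hence
$$\sqrt N(\widehat\theta-\theta)=J^{-1}\Delta_n+o_P(1)\ \text{ under \textbf{[F]}},\qquad\sqrt N(\widehat H-H)=\frac{\Delta_{n,1}}{\sigma\iota(H)}+o_P(1)\ \text{ under \textbf{[C]}}.$$
This and Proposition~\ref{rate} give the assertions under $P_\theta$. Under local alternatives we use contiguity and Le Cam's third lemma. Under \textbf{[C]}, we first replace $\Delta_{n,1}$ by $\Delta'_{n,1}$, as Proposition~\ref{scale} allows.

$(ii)$ This is the H\'ajek--Le Cam local asymptotic minimax theorem \citep{LY}. It applies to the LAN family \eqref{lan} under \textbf{[F]}, and to the family \eqref{adapt} with $w_n=0$ under \textbf{[C]}.

$(iii)$ If the bound failed, $\check\sigma$ would distinguish the two laws consistently along a subsequence. They are contiguous by Theorem~\ref{main}.
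\end{proof}

\subsection{A short discussion}

\begin{remark}
Suppose that a path on $[0,1]$ is sampled at the times $i/n$ and rounded with a step $\alpha_n$, where $n^{-H}\ll\alpha_n\ll1$. This corresponds to $\delta_n=\alpha_nn^H$, so that
$$N^{-1/2}=\alpha_n^{1/2}n^{-(1-H)/2},\qquad M^{-1/2}=\alpha_n^{1/(2H)}.$$
Faster sampling keeps improving the estimation of $H$, but it does not improve the rate for the scale. For $H=1/2$, the second rate is the accuracy $\alpha_n$ obtained by \citet{R09}.
\end{remark}

\begin{remark}
Rounding is often modeled as an independent noise of the same size. For a noise with standard deviation $\delta$, the optimal error for $H$ has order $n^{-1/2}\delta^{1/(2H+1)}$ \citep{GH,Sz}. For rounding it has order $n^{-1/2}\delta^{1/2}$. Coarse rounding is thus less harmful than noise when $H<1/2$, and more harmful when $H>1/2$.
\end{remark}

\begin{remark}
The constants $J$ and $\iota(H)$ are characterized as limits of normalized Fisher informations, and we have no closed form for them. They are estimated consistently by the curvature of the interpolating polynomial. Under \textbf{[C]}, we have determined the optimal rate for $\sigma$ but not its optimal constant. The estimators are designed to attain the asymptotic bounds: they use large lags and high-dimensional Gaussian probabilities, and their finite-sample behavior is not studied here.
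\end{remark}

\footnotesize
\begin{thebibliography}{99}

\bibitem[Brascamp and Lieb(1976)]{BL} H.J. Brascamp and E.H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Brouste and Fukasawa(2018)]{BF} A. Brouste and M. Fukasawa. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.}, 46:2045--2061, 2018.

\bibitem[Coeurjolly(2001)]{C01} J.-F. Coeurjolly. Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Stat. Inference Stoch. Process.}, 4:199--227, 2001.

\bibitem[Coeurjolly(2008)]{C08} J.-F. Coeurjolly. Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. \emph{Ann. Statist.}, 36:1404--1434, 2008.

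\bibitem[Coeurjolly and Kortas(2011)]{CK} J.-F. Coeurjolly and H. Kortas. Expectiles for subordinated Gaussian processes with applications. arXiv:1107.0540, 2011.

\bibitem[Cohen et~al.(2013)]{CGLL} S. Cohen, F. Gamboa, C. Lacaux and J.-M. Loubes. LAN property for some fractional type Brownian motion. \emph{ALEA}, 10:91--106, 2013.

\bibitem[Combes and Thomas(1973)]{CT} J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem[Delattre and Jacod(1997)]{DJ} S. Delattre and J. Jacod. A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. \emph{Bernoulli}, 3:1--28, 1997.

\bibitem[Donoho and Johnstone(1994)]{DoJo} D.L. Donoho and I.M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.

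\bibitem[Eldan(2013)]{El} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.

\bibitem[Gloter and Hoffmann(2007)]{GH} A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.}, 35:1947--1974, 2007.

\bibitem[Grisvard(1985)]{Gr} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem[Helffer and Sj\"ostrand(1994)]{HS} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.}, 74:349--409, 1994.

\bibitem[Istas and Lang(1997)]{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.

\bibitem[La Spada and Lillo(2011)]{LL} G. La Spada and F. Lillo. The effect of round-off error on long memory processes. arXiv:1107.4476, 2011.

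\bibitem[Le Cam and Yang(2000)]{LY} L. Le Cam and G.L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}. Springer, second edition, 2000.

\bibitem[Liptser and Shiryaev(2001)]{LS} R.S. Liptser and A.N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

\bibitem[Mandelbrot and Van Ness(1968)]{MVN} B.B. Mandelbrot and J.W. Van Ness. Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.}, 10:422--437, 1968.

\bibitem[Podolskij and Rosenbaum(2017)]{PR} M. Podolskij and M. Rosenbaum. Asymptotic behavior of local times related statistics for fractional Brownian motion. arXiv:1710.08208, 2017.

\bibitem[Ramer(1974)]{Ra} R. Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15:166--187, 1974.

\bibitem[Rosenbaum(2009)]{R09} M. Rosenbaum. Integrated volatility and round-off error. \emph{Bernoulli}, 15:687--720, 2009.

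\bibitem[Szymanski(2022)]{Sz} G. Szymanski. Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035, 2022.

\bibitem[Zhang and Xiao(2026)]{ZX} C. Zhang and W. Xiao. Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936, 2026.

\end{thebibliography}
\end{document}
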